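# Nonparametric frontier estimation when all inputs and outputs are noisy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a free disposal production frontier when every input and output may carry an additive Gaussian error. The error vector is independent of the production unit, and its covariance matrix is unknown. A deconvolved version of the free disposal hull is strongly consistent in any dimension, assuming only that the true inputs and outputs are nonnegative. We then determine the minimax rate at a point, for frontiers of known Hölder smoothness $\beta\in[1,2]$ and under a local polynomial lower bound on the mass. Let $\eta_n$ be of order $\log\log n/(\log n)^{3/4}$, or of order $(\log\log n)^2/\log n$ if the units lie in a known bounded box. When the covariance is an unknown multiple of a known positive definite matrix, the rate is $\eta_n^\beta$, as if the multiple were known. When the covariance is entirely unknown, the rate is $\eta_n^{\beta/2}$. The matching lower bounds hold at interior points, with at least one input and one output, for a mass exponent at least equal to the dimension and a sufficiently small class constant.

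**Keywords:** Production frontier, errors in variables, deconvolution, unknown covariance, minimax rate

## 1 Introduction

A production unit turns inputs $X\in\mathbb R_+^p$ into outputs $Y\in\mathbb R_+^q$. Its efficiency is measured by the distance from $W=(X,Y)$ to the boundary of the production set. Under free disposability, this set is generated from the support of $W$ by allowing more inputs and fewer outputs. Applying the same operation to a sample gives the free disposal hull (FDH) of Deprins, Simar, and Tulkens (1984). Measurement errors push observations across the frontier, and the FDH then fails.

Schwarz, Van Bellegem, and Florens (2010), hereafter SVF, treat a single input observed with a Gaussian error of unknown variance, the outputs being exact. Their Theorem 3.2 gives strongly consistent estimators of the input distribution and the noise level. Their Proposition 4.1 combines this with the $m$-frontier of Cazals, Florens, and Simar (2002). It yields a consistent frontier estimator if the order $m_n$ satisfies a condition that involves the unknown frontier. SVF leave open the rate of convergence, the extension to several dimensions, and the treatment of errors in both inputs and outputs.

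In this article we take up the three questions together. With $d=p+q$, we observe $n$ independent copies of
$$Z=W+\varepsilon,\qquad W\sim P,\qquad \varepsilon\sim N(0,\Sigma)\text{ independent of }W. \tag{1.1}$$
Both the law $P$ on $\mathbb R_+^d$ and the matrix $\Sigma$ are unknown.

We first estimate $P$, $\Sigma$ and the frontier in a strongly consistent way, with no further assumption. The estimator differs from that of SVF and involves no order $m_n$.

Our main result is the exact minimax rate for the frontier at a point, under Hölder smoothness $\beta\in[1,2]$ and a local lower bound on the mass. The class and the conditions for the lower bounds are given in Section 4. With $\Sigma_0$ known and positive definite, the rates are as follows.

| | $\Sigma=\sigma^2\Sigma_0$, $\sigma$ unknown | $\Sigma$ entirely unknown |
|---|---|---|
| No tail condition on $W$ | $\dfrac{(\log\log n)^{\beta}}{(\log n)^{3\beta/4}}$ | $\dfrac{(\log\log n)^{\beta/2}}{(\log n)^{3\beta/8}}$ |
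| $W$ in a known bounded box | $\dfrac{(\log\log n)^{2\beta}}{(\log n)^{\beta}}$ | $\dfrac{(\log\log n)^{\beta}}{(\log n)^{\beta/2}}$ |

The rates in the first column cannot be improved even if $\Sigma=\Sigma_0$ is known. An unknown noise level therefore leaves the rate unchanged, whereas an unknown covariance matrix replaces it by its square root. The loss comes from noise acting along the frontier, which has no counterpart in one dimension.

Section 2 reviews earlier work. Section 3 defines the estimator and states its consistency, and Section 4 gives the lower and upper bounds. Section 5 lists the questions that remain. The main proofs are in the appendix.

## 2 Boundary estimation from noisy observations

Three lines of work bear on model (1.1).

The first concerns a scalar error. Goldenshluger and Tsybakov (2004) estimate an endpoint when the error law is known. For an unknown Gaussian variance, Matias (2002) and Butucea and Matias (2005) recover the noise level from the behaviour of a Laplace or Fourier transform at large arguments. We use this idea too. Schwarz and Van Bellegem (2010) obtain identification from a support restriction. Kneip, Simar, and Van Keilegom (2015) derive rates for the boundary and the variance, and Florens, Simar, and Van Keilegom (2020) allow an unknown symmetric error. The models of Kuosmanen and Johnson (2017) and Simar and Wilson (2023) have several inputs and outputs, but their noise is a scalar acting in a prescribed direction.

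The second concerns multivariate supports under a known Gaussian error. For manifolds, Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012) obtain an upper bound close to $(\log n)^{-1/2}$ and a lower bound close to $(\log n)^{-1}$. For uniform laws on convex bodies, Brunel, Klusowski, and Yang (2021) obtain the upper bound $\log\log n/\sqrt{\log n}$ and a lower bound close to $(\log n)^{-2}$.

The third allows an unknown, possibly non-Gaussian error made of two independent blocks (Gassiat, Le Corff, & Lehéricy, 2022). The signal must have lighter than Gaussian tails and satisfy a dependence condition. In that setting Capitao-Miniconi, Gassiat, and Lehéricy (2023) estimate compact supports at the rate $(\log\log n)^{2+\epsilon}/\log n$ for any $\epsilon>0$, with a nearly matching lower bound. Their mass condition is of the same type as ours.

These support estimation results use a Hausdorff loss and other classes, so they are not special cases of our theorems. They do not cover an unrestricted unknown covariance, and their upper and lower bounds do not match exactly. To our knowledge, the minimax rates for a frontier in model (1.1) have not been determined before.

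## 3 A new estimator of the production set from noisy observations

### 3.1 Identification of the frontier

Let $p\ge1$ and $q\ge0$. We assume that $P$ is carried by a known set $\Omega$, which is either $\mathbb R_+^d$ (the *unbounded case*) or $[0,R]^d$ (the *bounded case*). We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ for the Euclidean, maximum and operator norms, $B(w,t)$ for a closed Euclidean ball, and $\mathbf 1=(1,\dots,1)$.

Let $g\in\mathbb R^d$ have input coordinates $1$ and output coordinates $-1$. The cone $\mathcal C=\{\xi:g_j\xi_j\ge0\text{ for all }j\}$ expresses free disposal. We describe the frontier by the directional distance function (Chambers, Chung, & Färe, 1998)
$$D_P(w)=\sup_{w'\in\operatorname{supp}P}\ \min_{j\le d}\ g_j(w_j-w_j').$$
This is the amount by which a unit at $w$ could simultaneously reduce each input and raise each output. The set $\{D_P\ge0\}$ is the closure of $\operatorname{supp}P+\mathcal C$, and the frontier is $\{D_P=0\}$.

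Let $\mathcal D$ be the set of functions $D:\mathbb R^d\to\mathbb R$ such that
$$D(w+tg)=D(w)+t\quad(t\in\mathbb R),\qquad D(w+\xi)\ge D(w)\quad(\xi\in\mathcal C).$$
These properties give $D(w)\ge D(w')+\min_jg_j(w_j-w'_j)$. Hence every $D\in\mathcal D$ is 1-Lipschitz for $|\cdot|_\infty$, and $D_P$ is the smallest $D\in\mathcal D$ with $P(D\ge0)=1$.

**Proposition 3.1.** *Let $P,\tilde P$ be laws on $\mathbb R_+^d$ and let $\Sigma,\tilde\Sigma$ be positive semidefinite. If $P\star N(0,\Sigma)=\tilde P\star N(0,\tilde\Sigma)$, then $P=\tilde P$ and $\Sigma=\tilde\Sigma$.*

*Proof.* For $u\in\mathbb R_+^d$ we have $\log\mathbb Ee^{-su\cdot W}=O(s)$ as $s\to\infty$. Thus $2s^{-2}\log\mathbb Ee^{-su\cdot Z}\to u^\top\Sigma u$. These limits determine $\Sigma$, and division of characteristic functions determines $P$. □

### 3.2 A consistent estimator

Let $\mathcal S$ be a set of covariance matrices known to contain $\Sigma$. It may be the set $\mathcal S_{\rm all}$ of all positive semidefinite matrices. Write $F_{P,\Sigma}$ for the distribution function of $P\star N(0,\Sigma)$, and $\hat F_n$ for the empirical distribution function of the sample. The pairs compatible with the data form the set
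$$\mathcal K_n=\Big\{(\tilde P,\tilde\Sigma):\ \tilde P(\Omega)=1,\ \tilde\Sigma\in\mathcal S,\ \sup|F_{\tilde P,\tilde\Sigma}-\hat F_n|\le n^{-1/3}\Big\}.$$
Let $E_n$ be the event $(P,\Sigma)\in\mathcal K_n$. For any distribution function $F$ on $\mathbb R^d$, Kiefer and Wolfowitz (1958) prove $\mathbb P(\sup|\hat F_n-F|>x)\le Ce^{-cnx^2}$, with constants depending only on $d$. Therefore
$$\mathbb P(E_n)\ge1-C\exp(-cn^{1/3}). \tag{3.1}$$

Fix $\Lambda\ge1$. For $\beta\in[1,2]$, let $\mathcal D_\beta$ consist of the $D\in\mathcal D$ such that every $w$ admits a vector $a_w$ with
$$|D(w+\xi)-D(w)-a_w\cdot\xi|\le\Lambda|\xi|^\beta\qquad\text{for all }\xi. \tag{3.2}$$
For $\beta=1$ we can and do take $a_w=0$, so $\mathcal D_1=\mathcal D$. For $\beta>1$ we have $a_w=\nabla D(w)$, $a_w\cdot g=1$ and $|a_w|\le1$.

Our estimator is
$$\hat D_{n,\beta}(w)=\inf\big\{\tilde D(w):\ \tilde D\in\mathcal D_\beta\text{ and }\tilde P(\tilde D\ge0)=1\text{ for some }(\tilde P,\tilde\Sigma)\in\mathcal K_n\big\}, \tag{3.3}$$
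set to $0$ if the family is empty. It is universally measurable, being an infimum over the sections of a Borel set in a Polish space.

For $\beta=1$, the estimated production set $\{\hat D_{n,1}\ge0\}$ is the intersection of the free disposal hulls of all compatible laws. Taking an extreme value over a Kolmogorov neighbourhood follows the one-sided inference of Donoho (1988).

**Theorem 3.2.** *Let $P$ be any law on $\Omega$ and let $\Sigma\in\mathcal S$, possibly singular. Almost surely:*

*(a) $\mathcal K_n$ is nonempty for large $n$, and every sequence $(P_n,\Sigma_n)\in\mathcal K_n$ satisfies $P_n\to P$ weakly and $\Sigma_n\to\Sigma$;*

*(b) $\hat D_{n,1}\le D_P$ for large $n$, and $\hat D_{n,1}\to D_P$ uniformly on compact sets.*

For $d=1$, part (a) gives the conclusion of Theorem 3.2 of SVF. Now consider their frontier model, and fix $y$ with $\mathbb P(Y\ge y)>0$. Apply part (b) with $(p,q)=(1,0)$ to the noisy inputs of the units with $Y_i\ge y$. The distance function is then $x\mapsto x-\varphi(y)$, where $\varphi(y)$ is the input frontier. So $-\hat D_{n,1}(0)\to\varphi(y)$ almost surely, with no analogue of their condition (4.4).

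## 4 Optimal frontier estimation in the presence of noise

Fix a unit $w_0$ whose efficiency is to be estimated, and constants $\beta\in[1,2]$, $\alpha>0$ and $\rho\in(0,1]$. Let $\Theta(\mathcal S)$ be the set of triples $(D,P,\Sigma)$ satisfying the following conditions.

1. $D\in\mathcal D_\beta$, $|D(w_0)|\le1/\rho$, and $P$ is carried by $\Omega\cap\{D\ge0\}$.
2. $\Sigma\in\mathcal S$ and $\|\Sigma\|\le1/\rho$.
3. With $w^*=w_0-D(w_0)g$ denoting the projection of $w_0$ on the frontier,
$$P(B(w,t))\ge\rho t^\alpha\qquad\text{for all }w\in B(w^*,\rho)\cap\{D\ge0\},\ 0<t\le\rho. \tag{4.1}$$

Condition (4.1) is local. It holds with $\alpha=d$ and small $\rho$ if the density is bounded away from zero on $\{D\ge0\}$ near $w^*$. Larger $\alpha$ allow the density to vanish at the frontier. Since $w^*\in\operatorname{supp}P$, we have $D(w_0)=D_P(w_0)$.

Define
$$k_n=\begin{cases}(\log n)^{3/4}&\text{in the unbounded case,}\\ \log n/\log\log n&\text{in the bounded case,}\end{cases}\qquad\quad \eta_n=\frac{\log k_n}{k_n}.$$
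From now on $\Sigma_0$ is a fixed positive definite matrix.

### 4.1 Limits on the accuracy of any estimator

**Theorem 4.1.** *Suppose that $p,q\ge1$, that $\alpha\ge d$, and that $w_0$ is interior to $\Omega$. There are $\rho_0,c>0$ such that the following holds for $\rho\le\rho_0$ and large $n$, with infima over all estimators.*

*(a) When the covariance is known,*
$$\inf_{T_n}\sup_{\Theta(\{\Sigma_0\})}\mathbb P\big(|T_n-D(w_0)|\ge c\,\eta_n^{\beta}\big)\ge\tfrac13.$$

*(b) When the covariance is unknown,*
$$\inf_{T_n}\sup_{\Theta(\mathcal S_{\rm all})}\mathbb P\big(|T_n-D(w_0)|\ge c\,\eta_n^{\beta/2}\big)\ge\tfrac13,\qquad \inf_{\hat\Sigma_n}\sup_{\Theta(\mathcal S_{\rm all})}\mathbb P\big(\|\hat\Sigma_n-\Sigma\|\ge c/k_n\big)\ge\tfrac13.$$

The proof of (b) starts from a flat frontier with a notch of width about $\sqrt{\eta_n}$. A small error common to all inputs and outputs moves units along the frontier and fills the notch. The data cannot tell whether this error belongs to the noise or to the units.

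### 4.2 Rates of the new estimator

**Theorem 4.2.** *There are $C$ and $n_0$ such that, for $n\ge n_0$ and every $(D,P,\Sigma)\in\Theta(\mathcal S)$, the following holds on the event $E_n$ of (3.1).*

*(a) If $\mathcal S\subset\{\sigma^2\Sigma_0:\sigma\ge0\}$, then*
$$0\le D(w_0)-\hat D_{n,\beta}(w_0)\le C\eta_n^{\beta}.$$

*(b) For any $\mathcal S$, including $\mathcal S_{\rm all}$,*
$$0\le D(w_0)-\hat D_{n,\beta}(w_0)\le C\eta_n^{\beta/2},\qquad \sup_{(\tilde P,\tilde\Sigma)\in\mathcal K_n}\|\tilde\Sigma-\Sigma\|\le C/k_n.$$

*The constants depend only on $d,\beta,\Lambda,\alpha,\rho,\Omega$, an upper bound on $|w_0|$, and, in (a), on $\Sigma_0$.*

Together the two theorems give the table in the introduction. The estimator uses neither $\alpha$ nor $\rho$. Since $E_n$ does not depend on $w_0$, the bounds hold simultaneously at all points of a bounded set at which the assumptions are met.

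## 5 Conclusion and further research

Nonnegativity of inputs and outputs is enough to estimate a production frontier consistently under Gaussian errors in all variables. Over the classes of Section 4, the optimal rate is unaffected by an unknown noise level and is replaced by its square root when the whole covariance is unknown.

Several questions are not settled here. For independent errors with separate unknown variances, our results only place the rate between $\eta_n^\beta$ and $\eta_n^{\beta/2}$. We do not claim optimality when some variables are known to be exact. We have not treated $\beta>2$ or adaptation to $\beta$. Finally, (3.3) is an infinite-dimensional optimization problem, and we have studied neither its computation nor its behaviour in small samples.

## A Proofs

We write $k=k_n$ and $\eta=\eta_n$, and take $n$ large. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Note that $k\eta=\log k$ and $1/k\le\eta\le1$.

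### A.1 Proof of Theorem 3.2

**Lemma A.1.** *If $\tilde P\star N(0,\tilde\Sigma)$ gives mass at least $c_0>0$ to a fixed bounded cube, then $\|\tilde\Sigma\|\le C$ and $\tilde P(B(0,C))\ge c_0/2$. The constant $C$ depends only on $c_0$ and the cube.*

*Proof.* If $\tilde\Sigma_{jj}>0$, the $j$th marginal density is at most $(2\pi\tilde\Sigma_{jj})^{-1/2}$. This bounds $\tilde\Sigma_{jj}$. The noise then leaves a sufficiently large fixed ball with probability at most $c_0/2$, which gives the second claim. □

**Proof of Theorem 3.2.** By (3.1) and the Borel–Cantelli lemma, almost surely $E_n$ holds for all large $n$. Fix such an outcome and any sequence $(P_n,\Sigma_n)\in\mathcal K_n$. Then $P_n\star N(0,\Sigma_n)\to P\star N(0,\Sigma)$ weakly. By Lemma A.1, $(\Sigma_n)$ is bounded, and hence $(P_n)$ is tight. Proposition 3.1 identifies every subsequential limit as $(P,\Sigma)$. This proves (a).

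On $E_n$ we have $\hat D_{n,1}=\inf_{\mathcal K_n}D_{\tilde P}\le D_P$. If $P_n\to P$ weakly, every point of $\operatorname{supp}P$ is a limit of points of $\operatorname{supp}P_n$. Hence $\liminf D_{P_n}(w)\ge D_P(w)$. As this holds for every sequence in $\mathcal K_n$, we get $\hat D_{n,1}(w)\to D_P(w)$ for every $w$. The common Lipschitz constant makes the convergence locally uniform. □

### A.2 Proof of Theorem 4.1

In each part we construct two triples in the class whose observation laws differ by at most $2n^{-2}$ in total variation norm. The laws of the two samples then differ by $O(1/n)$. By the two-point testing bound, any estimator errs by at least half the distance between the two targets with probability at least $1/2-O(1/n)$ under one of them.

**The two frontiers.** Let $\bar x$ and $\bar y$ be the averages of the input and output coordinates of $w-w_0$. Put
$$\tau=\frac{\bar x+\bar y}2,\qquad v=w-w_0-\tau\mathbf 1,\qquad D_0(w)=\frac{\bar x-\bar y}2.$$
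Then $(v,\tau)$ are affine coordinates, with $v$ ranging over a hyperplane, and $D_0$ is a nonzero linear function of $v$. A shift along $\mathbf 1$ changes only $\tau$, and a shift along $g$ changes only $v$.

Fix a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and has $\psi(0)>0$. For $r=r_n\to0$, chosen below, let
$$D_1=D_0-r^\beta\psi(\tau/r).$$
If $\|\psi\|_{C^2}$ is small enough, then $D_0,D_1\in\mathcal D_\beta$. Indeed, $g_j\partial_jD_1$ is a positive multiple of $1\pm r^{\beta-1}\psi'(\tau/r)$, and the remainder in (3.2) is at most
$$C\|\psi\|_{C^2}\,r^\beta\min(|\xi|/r,|\xi|^2/r^2)\le\Lambda|\xi|^\beta.$$
The targets differ by $D_0(w_0)-D_1(w_0)=\psi(0)r^\beta$.

**The base measure.** Fix $\ell\in(0,1]$ with $\{|v|\le\ell,\ |\tau|\le2\ell\}\subset\Omega$. Let $L=\sqrt{\log n}$ in the unbounded case and $L=\ell$ in the bounded case. In both cases
$$\{|v|\le\ell,\ -2\ell\le\tau\le L+\ell\}\subset\Omega.$$
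Let $\mu_0$ be the uniform law on the half-ball $\{v:|v|\le\ell,\ D_0\ge0\}$. Let $\mu$ be the equal-weight mixture of the uniform law on $[-\ell,\ell]$, the uniform law on $[-\ell,L]$, and the point mass at $r$. Put $\Pi=\mu_0\otimes\mu$, and let $\Pi_1$ be its restriction to $\{D_1\ge0\}$. The difference $\Pi-\Pi_1$ is carried by $\{|\tau|<r\}$ and has mass at most $Cr^{1+\beta}$.

Each law $P_i$ constructed below is carried by $\Omega\cap\{D_i\ge0\}$. It also dominates a fixed multiple of Lebesgue measure on $\{D_i\ge0,\ |v|\le\ell,\ |\tau|\le\ell\}$. Since $D_i(w)\ge0$ implies $w+\mathcal C\subset\{D_i\ge0\}$, this gives (4.1) for $\alpha\ge d$ and small $\rho$. The other conditions of the class also hold for small $\rho$.

The next lemma is the usual moment matching argument for Gaussian mixtures (see, e.g., Wu & Yang, 2020).

**Lemma A.2.** *Let $N=\lceil C_1k\sqrt L\rceil$, with $C_1$ a sufficiently large constant. Let $\omega$ be a signed measure such that $\int\chi(v)\tau^j\,d\omega=0$ for all bounded measurable $\chi$ and $0\le j\le N$. Suppose also that*
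$$\int|\tau|^j\,d|\omega|\le2\big[(2L)^j+(8/k)^{j/2}\sqrt{j!}\,\big]\qquad(j\ge0).$$
*Then $\|\omega\star N(0,\Sigma_0)\|_{TV}\le n^{-2}$ for large $n$.*

*Proof.* Choose $\sigma_0>0$ with $\Sigma_0-\sigma_0^2\mathbf 1\mathbf 1^\top$ positive semidefinite. Convolution contracts the norm, so it suffices to convolve $\tau$ with $N(0,\sigma_0^2)$. The standard normal density $\phi$ satisfies $\phi(y-t)=\phi(y)\sum_jH_j(y)t^j/j!$, where the Hermite polynomials obey $\int|H_j|\phi\le\sqrt{j!}$. The terms with $j\le N$ vanish after integration against $\omega$. The norm is therefore at most
$$\sum_{j>N}\frac{\int|\tau|^j\,d|\omega|}{\sigma_0^j\sqrt{j!}}\le2\sum_{j>N}\Big[\Big(\frac{CL}{\sqrt N}\Big)^j+\Big(\frac C{\sqrt k}\Big)^j\Big].$$
In the unbounded case, $N\ge C_1\log n$ and both ratios are below $1/e$. In the bounded case, $N\ge C_1\sqrt\ell\log n/\log\log n$ and both ratios are below $(\log n)^{-1/3}$. A large $C_1$ gives the claim. □

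**Proof of part (a).** Take $r=\kappa\eta$ with $\kappa>0$ small, and let $J_0=[-\ell,L]\setminus(-r,r)$. Choose $t_0,\dots,t_N\in J_0$ maximizing the absolute Vandermonde determinant. By maximality, their Lagrange polynomials satisfy $|l_i|\le1$ on $J_0$.

We use the trigonometric Remez inequality (Borwein & Erdélyi, 1995, Section 5.1). It states that a real trigonometric polynomial of degree $N$, bounded by 1 outside a subset of the circle of measure $s\le\pi/2$, is bounded everywhere by $e^{CNs}$, with $C$ absolute. Under the substitution $\tau=-\ell+(L+\ell)(1-\cos\theta)/2$, the gap $(-r,r)$ has $\theta$-measure at most $Cr/\sqrt L$. Hence on the gap
$$|l_i|\le e^{Ckr}=k^{C\kappa},$$
with $C$ independent of $\kappa$.

Let $\gamma=\Pi-\Pi_1$. Let $\nu$ be the sum over $i$ of the images of $l_i(\tau)\gamma(dv,d\tau)$ under $(v,\tau)\mapsto(v,t_i)$. It is carried by $\Omega\cap\{D_1\ge0\}$. Since $N\le Ck^{4/3}$,
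$$\|\nu\|_{TV}\le C(N+1)k^{C\kappa}r^2\to0$$
for small $\kappa$. Interpolation is exact up to degree $N$, so $\gamma-\nu$ satisfies the conditions of Lemma A.2.

The positive measures $\Pi+\nu^-$ and $\Pi_1+\nu^+$ differ by $\gamma-\nu$. They thus have the same mass, which tends to 1. Normalize them to obtain $P_0$ and $P_1$. The triples $(D_0,P_0,\Sigma_0)$ and $(D_1,P_1,\Sigma_0)$ prove (a). □

**Proof of part (b).** Take $\sigma_n^2=\kappa/k$ and $r=\sqrt{\kappa\eta}/4$, with $\kappa\in(0,1]$ small. Let $\bar\Pi=\Pi_1\star N(0,\sigma_n^2\mathbf 1\mathbf 1^\top)$.

The density of $\bar\Pi$ with respect to $\mu_0(dv)\,d\tau$ is at least that of $\mu|_{\{|\tau|\ge r\}}\star N(0,\sigma_n^2)$. For $|\tau|\le2r$, the atom at $r$ contributes at least
$$c\,\sigma_n^{-1}e^{-9r^2/(2\sigma_n^2)}\ge c\,k^{1/2-9/32}\ge1.$$
Using the uniform components elsewhere, we find that the density of $\bar\Pi$ is
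$$\ge c\ \text{ for }|\tau|\le\ell,\qquad\text{and}\qquad\ge c/L\ \text{ for }\tau\in J:=[\ell/2,L]. \tag{A.1}$$

The measure $\bar\Pi$ leaks out of $\Omega$, and we now correct this. Let $\gamma=\mu_0(dv)\gamma_v(dt)$ be its restriction to $\{\tau\notin[-2\ell,L+\ell]\}$. Let $K_N$ be the reproducing kernel of the polynomials of degree at most $N$ in $L^2(J)$, and put
$$\nu(dv,d\tau)=1_J(\tau)\Big(\int K_N(\tau,t)\,\gamma_v(dt)\Big)\mu_0(dv)\,d\tau.$$
By the reproducing property, $\gamma-\nu$ has the vanishing moments required in Lemma A.2.

The Legendre polynomial of degree $j$ is bounded by 1 on $[-1,1]$, and outside that interval by $(|x|+\sqrt{x^2-1})^j\le e^{j\sqrt{2(|x|-1)}}$. Therefore
$$|K_N(\tau,t)|\le CN^2\exp\big(Ck\sqrt{\operatorname{dist}(t,J)}\big)\qquad(\tau\in J).$$
If $t'\in[-\ell,L]$ and $t'+\xi\notin[-2\ell,L+\ell]$, then $|\xi|>\ell$ and $\operatorname{dist}(t'+\xi,J)\le3\xi^2/\ell$. With $\xi\sim N(0,\sigma_n^2)$ and $C_2$ independent of $\kappa$, the density of $\nu$ is thus bounded in absolute value by
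$$CN^2\,\mathbb E\big[e^{C_2k|\xi|};|\xi|>\ell\big]\le CN^2\exp\big(-2k+(C_2+2/\ell)^2\kappa k/2\big).$$
For small $\kappa$ this is at most $CN^2e^{-k}=o(1/L)$.

By (A.1), the measure $\bar\Pi-\gamma+\nu$ is positive and still has density at least $c$ for $|\tau|\le\ell$. It is carried by $\Omega\cap\{D_0\ge0\}$ and has the same mass as $\Pi_1$. Normalize it to obtain $P_0$, and normalize $\Pi_1$ to obtain $P_1$.

The growth condition of Lemma A.2 holds for $\gamma-\nu$, because $\|\nu\|_{TV}\le1$ and
$$\mathbb E(L+|\xi|)^j\le(2L)^j+(8/k)^{j/2}\sqrt{j!}.$$
So the observation laws of $(D_0,P_0,\Sigma_0)$ and $(D_1,P_1,\Sigma_0+\sigma_n^2\mathbf 1\mathbf 1^\top)$ differ by at most $2n^{-2}$. Their frontier targets differ by $c\eta^{\beta/2}$, and their covariances by $d\kappa/k$. □

### A.3 Proof of Theorem 4.2

Assume $E_n$. Then $D$ is admissible in (3.3), so $\hat D_{n,\beta}\le D$. Fix any $(\tilde P,\tilde\Sigma)\in\mathcal K_n$ and any $\tilde D\in\mathcal D_\beta$ with $\tilde P(\tilde D\ge0)=1$. Since
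$$D(w_0)-\tilde D(w_0)=-\tilde D(w^*),$$
we must bound $-\tilde D(w^*)$ from above, uniformly in these choices.

Write $\Phi=\{D\ge0\}$, $\tilde\Phi=\{\tilde D\ge0\}$ and $\Delta=\tilde\Sigma-\Sigma$. Let $M(z)=\int e^{-z\cdot w}dP(w)$, define $\tilde M$ likewise, and put
$$G(z)=M(z)-\tilde M(z)e^{z^\top\Delta z/2},\qquad V_B=\{z\in\mathbb C^d:0<|z_j|\le B\operatorname{Re}z_j\text{ for all }j\}.$$

The distribution functions $F=F_{P,\Sigma}$ and $\tilde F=F_{\tilde P,\tilde\Sigma}$ differ by at most $2n^{-1/3}$. By (4.1), both laws give mass at least $c$ to a fixed cube. Lemma A.1 yields
$$\|\Sigma\|,\|\tilde\Sigma\|\le C,\qquad M(z),\tilde M(z)\ge ce^{-C|z|}\quad(z\in\mathbb R_+^d). \tag{A.2}$$

**Lemma A.3.** *We have $\|\Delta\|\le C/k$. Moreover, for all $B,H\ge1$ there is $a>0$ such that, for large $n$,*
$$|G(z)|\le e^{-Hs}\qquad\text{whenever }z\in V_B,\ |z|_\infty\le s,\ 1\le s\le ak. \tag{A.3}$$
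*The same holds with $(P,\Sigma)$ and $(\tilde P,\tilde\Sigma)$ exchanged.*

*Proof.* All the facts used below are symmetric in the two pairs.

*Step 1: small arguments.* If $\operatorname{Re}z_j>0$ for all $j$, Fubini's theorem gives
$$e^{z^\top\Sigma z/2}G(z)=z_1\cdots z_d\int e^{-z\cdot w}(F-\tilde F)(w)\,dw.$$
The latent coordinates are nonnegative, so $F(w)$ and $\tilde F(w)$ are at most $\exp(-c\max_j(w_j^-)^2)$. Taking a geometric mean with the uniform bound gives
$$|F-\tilde F|(w)\le Cn^{-1/6}\prod_je^{-c(w_j^-)^2}.$$
Hence $|G(z)|\le C_Bn^{-1/6}e^{C|z|^2}$ on $V_B$, with $C$ independent of $B$. With $b=c\sqrt{\log n}$ and $c$ small, we obtain for large $n$
$$|G(z)|\le n^{-1/8}\qquad(z\in V_B,\ |z|_\infty\le3b). \tag{A.4}$$

*Step 2: continuation.* We show that, in the range stated in (A.3),
$$|G(z)|\le\exp\big(2dB^2\|\Delta\|s^2-Hs\big). \tag{A.5}$$
For $s\le b$ this follows from (A.4), so let $s>b$.

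We apply Hadamard's three circles theorem on complex lines, in the following form. Take concentric polydiscs of radii $r_1<r_2<r_3$. A holomorphic function bounded by $M_0\ge1$ on the largest and by $\epsilon\le1$ on the smallest is bounded by $M_0\epsilon^\theta$ on the middle one, where $\theta=\log(r_3/r_2)/\log(r_3/r_1)$.

In the bounded case $G$ is entire. Use the centre $2\cdot\mathbf 1$ and the radii $1$, $5s/4$, $3s/2$. The smallest polydisc lies in $V_3$ and the middle one contains $z$. We may take $M_0=2\exp(2dRs+2d\|\Delta\|s^2)$ and $\epsilon=n^{-1/8}$. Since $\theta\ge c/\log\log n$, we have $\epsilon^\theta\le e^{-ck}\le e^{-cs/a}$. A small $a$ gives (A.5).

In the unbounded case, put $T=2Bs$ and $u_j=|z_j|/s\in(0,1]$. For $\omega$ in the open unit polydisc define
$$\zeta_j=\frac{1+\omega_j}{1-\omega_j},\qquad z_j(\omega)=\frac{u_j}{1/T+\zeta_j/b}.$$
Then $\operatorname{Re}z_j(\omega)>0$ and $|z_j(\omega)|\le T$. So $|G(z(\omega))|\le M_0:=2\exp(2dB^2\|\Delta\|s^2)$.

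If $|\omega|_\infty\le1/2$, then $\operatorname{Re}\zeta_j\ge1/3$ and $|\zeta_j|\le3$. Thus $z(\omega)\in V_9$ and $|z(\omega)|_\infty\le3b$, and (A.4) applies.

The given point $z$ corresponds to $\zeta_j=b(u_j/z_j-1/T)$. Since $\operatorname{Re}(u_j/z_j)\ge2/T$ and $|u_j/z_j|=1/s$, we have $\operatorname{Re}\zeta_j\ge b/T$ and $|\zeta_j|\le1$. It follows that
$$1-|\omega_j|^2=\frac{4\operatorname{Re}\zeta_j}{|1+\zeta_j|^2}\ge\frac bT.$$
With the radii $1/2$, $e^{-b/(2T)}$, $1$, and using $b\log n=ck^2$, we get
$$|G(z)|\le M_0\exp\Big(-\frac{ck^2}{Bs}\Big)\le M_0\exp\Big(-\frac{cs}{Ba^2}\Big).$$
Again a small $a$ gives (A.5).

*Step 3: the covariance.* Suppose $\Delta\ne0$. By equivalence of norms on quadratic forms, some $u\in[1/2,1]^d$ has $|u^\top\Delta u|\ge c\|\Delta\|$. By symmetry we may assume $u^\top\Delta u>0$. Put $s=K_0/\|\Delta\|$. For a large constant $K_0$, (A.2) gives $s\ge1$ and
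$$G(su)\le1-ce^{(cK_0-C)s}\le-1.$$
Take $B=1$ and $H=2dK_0+1$ in Step 2. If $s\le ak$, then (A.5) gives $|G(su)|\le e^{-s}<1$, a contradiction. Hence $\|\Delta\|\le K_0/(ak)$.

Finally, for general $B$ and $H$, apply (A.5) with $H+1$ in place of $H$. Decrease $a$ until $2dB^2\|\Delta\|ak\le1$. This gives (A.3). □

The next lemma compares the distances to $\Phi$ and $\tilde\Phi$. For a positive definite matrix $A$, write $|\xi|_A^2=\xi^\top A^{-1}\xi$, and let $\operatorname{dist}_A$ be the associated distance. Put $m(w)=\operatorname{dist}(w,\Phi)$.

**Lemma A.4.** *There are a symmetric matrix $A$ with spectrum in $[1/2,3/2]$ and a function $\tilde m:\mathbb R^d\to[0,\infty)$ such that*

*(i) $\tilde m(w)\ge\operatorname{dist}_A(w,\tilde\Phi)$ for all $w$;*

*(ii) $\tilde m(w+v)\le\tilde m(w)+|v|_A$ for all $w,v$;*

*(iii) $|\tilde m(w)^2-m(w)^2|\le C\eta$ for $w\in B(w^*,\rho/2)$.*

*Proof.* Let $\lambda=a_1k$ and $A=I+\lambda\Delta$. The constant $a_1$ is small enough that $\lambda\|\Delta\|\le1/2$, and is decreased once more below. Define
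$$f(w)=\int e^{-\lambda|w-w'|^2/2}dP(w'),\qquad\tilde f(w)=\int e^{-\lambda|w-w'|_A^2/2}d\tilde P(w'),$$
and define $\tilde m\ge0$ by $\tilde f=e^{-\lambda\tilde m^2/2}$. Property (i) holds because $\tilde P(\tilde\Phi)=1$.

Property (ii) is a form of the gradient estimate of Hamilton (1993), and has a short direct proof. Let $U=|w-w'|_A$, and let $\mathbb E_w$ denote expectation under the law $e^{-\lambda U^2/2}d\tilde P(w')/\tilde f(w)$. Since $\mathbb E_we^{\lambda U^2/2}=1/\tilde f(w)$, Jensen's inequality gives $\mathbb E_wU\le\tilde m(w)$. A second application gives
$$\frac{\tilde f(w+v)}{\tilde f(w)}\ge\mathbb E_we^{-\lambda(2U|v|_A+|v|_A^2)/2}\ge e^{-\lambda(2\tilde m(w)|v|_A+|v|_A^2)/2},$$
which is (ii).

For (iii), note that $P\star N(0,I/\lambda)-\tilde P\star N(0,A/\lambda)$ has Laplace transform $e^{z^\top z/(2\lambda)}G(z)$. Inversion along $z=\lambda(\mathbf 1+iy)$ gives, for $w\in B(w^*,\rho/2)$,
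$$|f(w)-(\det A)^{-1/2}\tilde f(w)|\le\lambda^{d/2}\int_{\mathbb R^d}e^{C_3\lambda-\lambda|y|^2/2}\,|G(\lambda(\mathbf 1+iy))|\,dy.$$
In this integral $|G|\le2e^{\lambda(d+|y|^2)/4}$. For a large constant $B$, independent of $a_1$, the region $|y|>B-1$ thus contributes at most $Ce^{-2\lambda}$ to the integral.

On the remaining region, apply (A.3) with $s=B\lambda$ and $H=C_3+2$, taking $a_1\le a/B$. This region also contributes at most $Ce^{-2\lambda}$. Hence
$$|f(w)-(\det A)^{-1/2}\tilde f(w)|\le e^{-\lambda}.$$

A point of $\Phi$ nearest to $w$ lies in $B(w^*,\rho)$. Applying (4.1) there with radius $\eta$ gives
$$k^{-C}e^{-\lambda m(w)^2/2}\le\rho\eta^\alpha e^{-\lambda(m(w)+\eta)^2/2}\le f(w)\le e^{-\lambda m(w)^2/2}.$$
Since $m(w)\le1/2$, the error $e^{-\lambda}$ is negligible relative to $f(w)$. So $c\le\tilde f(w)/f(w)\le C$, and taking logarithms proves (iii). □

**Lemma A.5.** *Let $\beta>1$, $r=\eta^{\beta/2}$ and $t=c_1\eta^{1-\beta/2}$, where $c_1\in(0,\rho/6]$ is a sufficiently small constant. Let $\Psi=\{D^\circ\ge0\}$ with $D^\circ\in\mathcal D_\beta$, and let $A$ be symmetric with spectrum in $[1/2,3/2]$. If $0<\operatorname{dist}_A(w,\Psi)\le2t$, then there is $v$ with $|v|_A=t$ and*
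$$\operatorname{dist}_A(w+v,\Psi)\ge\operatorname{dist}_A(w,\Psi)+t-Cr.$$

*Proof.* Let $w_1\in\Psi$ be nearest to $w$ for $|\cdot|_A$, and put $u=(w-w_1)/|w-w_1|_A$. Then $D^\circ(w_1)=0$. The first-order condition gives $A^{-1}u=-\gamma\nabla D^\circ(w_1)$ with $\gamma>0$. We have $\gamma\le C$ because $\nabla D^\circ\cdot g=1$.

If $w_1+\xi\in\Psi$, then (3.2) gives
$$u^\top A^{-1}\xi\le C_4|\xi|_A^\beta\le C_4\big(r+\eta^{\beta/2-1}|\xi|_A^2\big).$$
Let $s=|w-w_1|_A+t\le3t$. If $c_1\le1/(6C_4)$, then $2sC_4\eta^{\beta/2-1}\le1$. Expanding the square gives $|su-\xi|_A^2\ge s^2-2sC_4r$, and so $|su-\xi|_A\ge s-2C_4r$. Take $v=tu$. □

**Proof of part (b).** The covariance bound is in Lemma A.3. Take $A$ and $\tilde m$ from Lemma A.4, and let $h=\operatorname{dist}_A(w^*,\tilde\Phi)$. Then $-\tilde D(w^*)\le2h$, and we may assume $h>0$. Since $m(w^*)=0$, properties (i) and (iii) give $h\le C\sqrt\eta$. This settles the case $\beta=1$.

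Let $\beta>1$, with $r$ and $t$ as in Lemma A.5. Then $h=o(t)$, $r=o(t)$ and $\eta/t=r/c_1$. By (iii), $|\tilde m-m|\le Cr$ at every point of $B(w^*,3t)$ where either function is at least $t/2$.

Lemma A.5, applied to $\tilde\Phi$ at $w^*$, and property (i) give a vector $v$ with $|v|_A=t$ and $\tilde m(w^*+v)\ge h+t-Cr$. Hence
$$0<h+t-Cr\le m(w^*+v)\le|v|\le2t.$$
Apply Lemma A.5 again, now to $\Phi$ at $w^*+v$ and with the Euclidean norm. This gives $v'$ with $|v'|=t$ and $m(w^*+v+v')\ge h+2t-Cr$.

We now reach the same point by taking the two steps in the opposite order. By (ii) and (iii),
$$h+2t-Cr\le\tilde m(w^*+v'+v)\le\tilde m(w^*+v')+t\le\sqrt{t^2+C\eta}+t\le2t+Cr.$$
Thus $h\le Cr=C\eta^{\beta/2}$. □

For part (a) we have $\Delta=\delta\Sigma_0$ with $\delta\in\mathbb R$ and $|\delta|\le C/k$. Put
$$Q=P\star N(0,\delta^-\Sigma_0),\qquad\tilde Q=\tilde P\star N(0,\delta^+\Sigma_0).$$
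By Lemma A.3, with the pairs exchanged if $\delta<0$, the difference of their Laplace transforms satisfies (A.3). We test these two laws against Chebyshev polynomials of a quadratic form, in the manner of the needle polynomials of Kroó and Swetits (1992).

**Lemma A.6.** *There is a constant $C_0$ with the following property. Let $D^\circ\in\mathcal D_\beta$, $|w_1-w^*|_\infty\le1$, $C_0\eta^\beta\le h\le1$ and $D^\circ(w_1)\le-h$. Then there is a function $f\ge0$ such that, with constants independent of $D^\circ$, $w_1$ and $h$:*

*(i) $f\ge c\,k^{c\sqrt{h/\eta^\beta}}$ on $B(w_1,\eta^2)$;*

*(ii) $f(w+\xi)\le k^{C(1+|\xi|/\eta^\beta)}$ for all $\xi$ and all $w\in\mathbb R_+^d$ with $D^\circ(w)\ge0$;*

*(iii) each of $f$, $f^2$ and $f(\cdot-hg)$ has integrals under $Q$ and $\tilde Q$ that differ by at most 1.*

*Proof.* Put $\zeta=w-w_1$ and $v_j=1-e^{-\zeta_j}$. With $a_{w_1}$ the vector in (3.2) for $D^\circ$, define
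$$\Gamma(w)=-h+\Lambda\eta^\beta+a_{w_1}\cdot v+C_5\eta^{\beta-2}|v|^2.$$
For $C_5$ large we have $\Gamma\ge\min(D^\circ,0)$. When $|\zeta|\le1$, this follows from (3.2) and the inequalities
$$|\zeta|^\beta\le\eta^\beta+\eta^{\beta-2}|\zeta|^2,\qquad|\zeta|^2+|\zeta-v|\le C|v|^2.$$
When $|\zeta|>1$, we have $|v|\ge c$, and so $\Gamma\ge0$.

On $[-1,\infty)^d$ the vector $v$ is bounded. Hence $|\Gamma|\le U:=C_6\eta^{\beta-2}$ there, for some $C_6\ge1$. For an integer $1\le K\le k$, let $T_K$ be the Chebyshev polynomial and set
$$f(w)=e^{-\mathbf 1\cdot w}\,T_K\big(1-\Gamma(w)/U\big)^2.$$

The function $\Gamma/U$ is a quadratic polynomial in $e^{-w_1},\dots,e^{-w_d}$, where the indices here denote the coordinates of $w$. Its coefficients are bounded. The absolute coefficients of $T_K$ sum to at most $3^K$. With $s=8K+2$, each function in (iii) therefore has the form
$$\sum_{z\in\{1,\dots,s\}^d}c_ze^{-z\cdot w},\qquad\sum_z|c_z|\le e^{Hs},$$
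where $H\ge1$ does not depend on $K$. Take $a\le1$ from Lemma A.3 for this $H$ and $B=1$, and choose $K=\lfloor ak/10\rfloor$. Then (A.3) gives (iii).

On $B(w_1,\eta^2)$ we have $\Gamma\le-h+C\eta^\beta\le-h/2$, provided $C_0$ is large. The polynomial $T_K$ increases on $[1,\infty)$, and $T_K(1+x)\ge\frac12e^{cK\sqrt x}$ for $0\le x\le1$. Since $K\sqrt{h/U}\ge c\sqrt{h/\eta^\beta}\,\log k$, this gives (i).

For (ii) with $|\xi|\le1$, we have $-|\xi|\le\Gamma(w+\xi)\le U$. Since $|T_K|\le1$ on $[0,1]$ and $T_K(1+x)\le e^{K\sqrt{2x}}$ for $x\ge0$,
$$f(w+\xi)\le e^d\exp\big(2K\sqrt{2|\xi|/U}\big)\le k^{C(1+|\xi|/\eta^\beta)}.$$
For $|\xi|>1$, the coefficient bound gives $f(w+\xi)\le e^{Ck|\xi|}=k^{C|\xi|/\eta}\le k^{C|\xi|/\eta^\beta}$. □

**Proof of part (a).** We first show that
$$\delta^+\le C\eta^{2\beta}/\log k. \tag{A.6}$$
Suppose $\delta>0$, so that $Q=P$. Apply Lemma A.6 to $D^\circ=D$, with $h=K_1\eta^\beta$ for a large constant $K_1$ and with $w_1=w^*-hg$. By (4.1) and properties (i)–(iii),
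$$\int f(w-hg)\,d\tilde Q(w)\ge c\,k^{c\sqrt{K_1}-2\alpha}-1,\qquad\int f^2\,d\tilde Q\le k^C.$$
The likelihood ratio of $N(-hg,\Delta)$ to $N(0,\Delta)$ has second moment $\exp(h^2g^\top\Delta^{-1}g)$. The Cauchy–Schwarz inequality therefore gives
$$\Big(\int f(w-hg)\,d\tilde Q(w)\Big)^2\le e^{Ch^2/\delta}\int f^2\,d\tilde Q,$$
which is the Gaussian case of the Harnack inequality of Wang (1997). For $K_1$ large enough, the two displays imply $k\le e^{Ch^2/\delta}$. This proves (A.6).

Now let $\delta$ have either sign, and put $h=\min(1,-\tilde D(w^*))$. We may assume $h\ge C_0\eta^\beta$. Apply Lemma A.6 to $D^\circ=\tilde D$ and $w_1=w^*$. With $\xi\sim N(0,\delta^+\Sigma_0)$, property (ii) and (A.6) give
$$\int f\,d\tilde Q\le\mathbb E\,k^{C(1+|\xi|/\eta^\beta)}\le k^C\exp\big(C\delta^+(\log k)^2/\eta^{2\beta}\big)\le k^{C}.$$
With $\xi'\sim N(0,\delta^-\Sigma_0)$, condition (4.1) and $\delta^-\le C$ give
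$$Q(B(w^*,\eta^2))\ge\rho(\eta^2/2)^\alpha\,\mathbb P(|\xi'|\le\eta^2/2)\ge k^{-C}.$$
Properties (i) and (iii) now yield $k^{c\sqrt{h/\eta^\beta}}\le k^C$, so $h\le C\eta^\beta$. For large $n$ this forces $h<1$, and hence $-\tilde D(w^*)\le C\eta^\beta$. □
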